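# Certain Answers over Most-Compliant Classes: A Dichotomy for Databases with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertossi and Toumani interpret a database with missing values through its most-compliant classes. These are the completions whose empirical distribution is closest to that of a Bayesian network for the data and their missingness. One such class can be computed efficiently, but there may be exponentially many. We ask when one can efficiently decide that a query is true in all of them. We answer this for all self-join-free Boolean conjunctive queries, with the network as part of the input, and for efficiently comparable, strictly convex-separable distances such as the KL-divergence. If the partially observed attributes may be missing in any combination, the problem is coNP-complete when two atoms with different variable sets attack each other, and is in P otherwise. If relations may also be restricted to monotone missingness, the boundary is given by five obstructions. A query that has one is coNP-complete. A query that has none reduces to bipartite exact matching and is in coRP.

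## 1 Introduction

A database (DB) with missing values (MVs) has many completions. Bertossi and Toumani [1] select among them by means of a *missingness graph* (MG), a Bayesian network that describes both the data and the way values get lost [11]. Completions that coincide as multisets form a class. A class is *most-compliant* (MC) if its empirical distribution is as close as possible to the distribution given by the MG. They show that one MC-class can be computed in polynomial time, and propose to answer queries on it.

When the MG assigns equal probabilities to several tuples, there can be exponentially many MC-classes. An answer obtained from one of them may then be an accident of tie-breaking.

**Example 1.** Relation $R(\mathit{Person},\mathit{Clinic})$ records visits. It contains two copies of $(\mathit{ann},\mathsf{na})$, where $\mathsf{na}$ marks an MV. The MG makes the clinics $c_1,c_2,c_3$ equally likely, independently of missingness. There are six classes, and the MC-classes are the three in which Ann visits two different clinics.

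A relation $S=\{c_1,c_2\}$ without MVs lists the public clinics. The query $\exists x\exists y\,(R(x,y)\wedge S(y))$ is false in the completion that uses $c_3$ twice. It is true in every MC-class, although no tuple of $R$ belongs to all of them. ∎

We call such a query *certain*, and ask: **for which queries can certainty be decided efficiently?** We consider self-join-free Boolean conjunctive queries and strictly convex-separable distances whose increments can be compared efficiently. The schema is fixed, and the DB and its MGs are the input. Our contributions are as follows.

1. For the schemas of [1], where partially observed attributes may be missing in any combination, we prove a dichotomy between P and coNP-complete (Theorem 1). For instance, the query of Example 1 becomes coNP-complete once $S$ may have MVs.

2. We extend the classification to schemas that also have relations with *monotone* missingness, as when a respondent drops out of a questionnaire (Theorem 2). Hardness is characterized by five obstructions. Two of them need three relations with MVs.

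3. For obstruction-free queries we give an algorithm that combines dynamic programming with bipartite exact matching. It takes randomized polynomial time in general, and deterministic polynomial time in two broad cases, including that of Theorem 1.

Section 2 gives background. Section 3 defines the problem and states the first dichotomy. Section 4 presents the full classification. Sections 5 and 6 discuss related work and conclude. The proofs are in the appendices.

## 2 Background and Preliminaries

**Worlds and classes.** Each relation $R$ of the observed DB $D^\star$ has its own MG. It is given by explicit rational tables over finite domains, and it induces a distribution $P^{\mathcal M}$ on the $\mathsf{na}$-free tuples of $R$. We assume that every observed tuple has positive probability, and make no other assumption on how well $D^\star$ fits the MGs.

Every occurrence of an observed tuple gives a *block*, consisting of its completions that have positive conditional probability. A tuple without MVs gives a singleton block. Identical observed tuples give identical blocks. The *support* $T_R$ is the union of the blocks of $R$. A *world* selects one tuple from every block, and worlds with the same tuple multiplicities form a *class*.

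**Compliance.** A world in which each tuple $t$ occurs $k_t$ times is at distance
$$\sum_R\sum_{t\in T_R} d_t(k_t)$$
from the MGs. The function $d_t$ depends on $t$ only through $P^{\mathcal M}(t)$, and may also depend on the number of blocks. We fix a distance with two properties:

- It is *strictly convex-separable*: the increments $d_t(j)-d_t(j-1)$ strictly increase with $j$.
- Any two increments within a relation can be compared in polynomial time.

The KL-divergence, the $\chi^2$-statistic and the squared Euclidean distance have both properties. For KL, one compares the rational numbers $j^j/((j-1)^{j-1}P^{\mathcal M}(t))$. Worlds at minimum distance are *MC-worlds*, and their classes are the MC-classes. An MC-world is obtained by choosing an MC-world for each relation separately.

**Queries.** A query $Q$ is a Boolean conjunctive query in which no relation occurs twice. Constants and repeated variables are allowed. We name each atom by its relation, and write $V_R$ for the variable set of atom $R$. The graph $H$ has the variables as vertices, with two variables adjacent if they share an atom. Paths in $H$ may consist of a single vertex.

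**Exact matching.** Given a bipartite graph with red and blue edges and a number $k$, the problem EM asks for a perfect matching with exactly $k$ red edges [13]. It is in RP [12].

## 3 Certain Answers and Missingness Patterns

The *pattern* of an observed tuple is the set of attributes on which it is not $\mathsf{na}$. The full pattern is always allowed, and the schema declares which other patterns may occur. A relation $R$ is of one of three kinds:

- *complete*, if no other pattern is allowed;
- *general*, if it has a proper subset $O_R$ of fully observed attributes, and all patterns containing $O_R$ are allowed;
- *monotone*, if the other allowed patterns form a nonempty chain under inclusion. Here $O_R$ denotes the least one.

For a complete relation, $O_R$ is the set of all attributes. The relations of [1] are complete or general. Monotone patterns are the standard special case in statistics [10]. They include the case in which all partially observed attributes are missing together.

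**Definition 1.** For a fixed schema and query $Q$, the problem $\mathrm{CERT}(Q)$ takes as input $D^\star$, with allowed patterns only, and its MGs. It asks whether $Q$ is true in every MC-class. ∎

The domains must be part of the input for the question to be interesting. Over fixed domains there are only polynomially many classes.

Let $K_R$ be the set of variables that atom $R$ has at the attributes in $O_R$. Atom $R$ *attacks* atom $S$ if some path in $H$ leads from $V_R\setminus K_R$ to $V_S$ and avoids $K_R$.

**Theorem 1.** *Let $Q$ be a self-join-free Boolean conjunctive query whose relations are complete or general, and let the distance be as in Section 2. If two atoms $R,S$ with $V_R\neq V_S$ attack each other, then $\mathrm{CERT}(Q)$ is coNP-complete. Otherwise it is in P.* ∎

**Example 2.** (ex. 1 cont.) Atom $R$ has $K_R=\{x\}$ and attacks $S$ through $y$. If $S$ is complete, it attacks nothing, and the problem is in P. If its attribute may be missing, then $K_S=\emptyset$ and $S$ attacks $R$. The problem is then coNP-complete. ∎

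Theorem 1 is derived in Appendix E from the classification in the next section.

## 4 The Classification

With monotone relations, each pattern has to be examined separately.

**Definition 2.** (a) The *mask* of a pattern of $R$ is the set of variables that atom $R$ has at the attributes of that pattern. A *unit* is a pair $u=(R,K)$, where $K\subsetneq V_R$ is the mask of an allowed pattern. We write $V_u=V_R$. An atom is *active* if it has a unit.

(b) $A(u)$ is the component of $H-K$ that contains $V_R\setminus K$. Unit $u$ *attacks* an atom $S$, and all units of $S$, if $A(u)$ meets $V_S$. Two units are *coupled* if they attack each other. ∎

Units of the same atom are always coupled. The units of a general atom are all $(R,K)$ with $K_R\subseteq K\subsetneq V_R$. The masks of a monotone atom form a chain.

**Definition 3.** (obstructions) Two coupled units $(R,K),(S,L)$ form an obstruction in each of these cases:

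- **(O1)** $K\not\subseteq V_S$.
- **(O2)** Some path leads from $V_R\setminus V_S$ to $V_S\setminus V_R$ and avoids $V_R\cap V_S$.
- **(O3)** $V_R\ne V_S$, and $K,L$ are incomparable.

Now consider units $(R,K),(S,L),(U,J)$ such that $R\neq S$, $V_R=V_S=V\neq V_U$, the masks $K,L$ are incomparable, and $K\cup L\subseteq V_U$. They form an obstruction in each of these cases:

- **(O4)** $J\subseteq K\cap L$ and $V\not\subseteq V_U$.
- **(O5)** $K\cup L\subseteq J\subsetneq V\cap V_U$. ∎

**Theorem 2.** *Let $Q$ be a self-join-free Boolean conjunctive query whose relations are complete, general or monotone, and let the distance be as in Section 2.*

*(a) If $Q$ has an obstruction, $\mathrm{CERT}(Q)$ is coNP-complete. This holds even when missingness is independent of the data values.*

*(b) If $Q$ has no obstruction, $\mathrm{CERT}(Q)$ is solvable in polynomial time with an oracle for EM, and it is in coRP.*

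*(c) In case (b), $\mathrm{CERT}(Q)$ is in P if all incomplete relations are general. It is also in P if they are all monotone and no two coupled units have incomparable masks.* ∎

Thus, unless NP = RP, certainty can be decided in randomized polynomial time exactly for the obstruction-free queries.

**Example 3.** In Table 1 the fully observed attributes are underlined. The other attributes of a relation are missing either in any combination or only all together. "Hard" means coNP-complete.

*Table 1: Complexity of $\mathrm{CERT}(Q)$.*

| | Query | Any combination | All together |
|---|---|---|---|
| $Q_1$ | $R(\underline x,y),\ S(\underline y,z)$ | P | P |
| $Q_2$ | $R(\underline x,y),\ S(\underline y,x)$ | P | P |
| $Q_3$ | $R(\underline x,y),\ S(\underline y,z),\ U(\underline z,x)$ | hard | hard (O1) |
| $Q_4$ | $R(x),\ U(\underline x,\underline y),\ S(y)$ | hard | hard (O2) |
| $Q_5$ | $R(x,y),\ S(x,z)$ | hard | P |
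| $Q_6$ | $R(\underline x,y,z),\ S(\underline y,x)$ | hard | hard (O3) |
| $Q_7$ | $R(\underline x,y),\ S(\underline y,x),\ U(x,y,z)$ | hard | coRP |
| $Q_8$ | $R(\underline x,y,z),\ S(\underline y,x,z),\ U(x,y)$ | hard | hard (O4) |
| $Q_9$ | $R(\underline x,y,z,w),\ S(\underline y,x,z,w),\ U(\underline x,\underline y,z)$ | hard | hard (O5) |

In the last column, $Q_8$ and $Q_9$ become obstruction-free if any one of their three relations is made complete. Hence the classification cannot be stated in terms of pairs of incomplete relations alone. ∎

The hardness proofs (Appendix B) use the fact that compliance spreads identical incomplete tuples over distinct, equally likely completions. An adversary who wants to falsify $Q$ may therefore omit only a prescribed number of tuples from each group. Each obstruction turns these budgets into an NP-complete problem.

For the upper bounds, MC-worlds are first described as minimum-weight matchings (Appendix A). Without obstructions, the coupled atoms can be arranged in a tree, and incomparable masks meet only among atoms with the same variables (Appendix C). Along comparable masks we use dynamic programming. At incomparable masks we solve one matching problem that combines all the competing relations (Appendix D).

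## 5 Related Work

The MC-semantics was introduced in [2] and developed in [1]. These papers compute, enumerate and count MC-classes, and evaluate queries class by class. In their terms, $\mathrm{CERT}(Q)$ asks whether $0$ is absent from the set of preferred answers. They do not classify queries. Our matching description in Appendix A is a variant of their flow network.

The closest classification is that of Koutris and Wijsen for consistent query answering under primary keys [9]. Our notion of attack is adapted from Wijsen's attack graph [16], with fully observed attributes in the role of keys and with no closure under functional dependencies. A repair keeps one tuple per key group, whereas an MC-world may have to keep any number, and groups from different patterns overlap. This changes the boundary: $Q_3$ and $Q_6$ are in P under primary keys, but hard here. An earlier schema-based classification, for databases with OR-objects, appears in [8].

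Falsifying a query by omitting tuples also resembles resilience [6], which has one budget for the whole DB. Lemma 2 and our reductions show that Theorem 2 classifies a version with one budget per key group and with protected tuples. The tree in Appendix C is in the spirit of hierarchical queries [3]. The gadget with weights 1 and 2 that we use for (O3) comes from graph balancing [5].

A deterministic polynomial-time algorithm for EM has been announced by Du [4]. We do not rely on it. Any such algorithm replaces coRP by P in Theorem 2(b).

## 6 Conclusions

We have classified the self-join-free conjunctive queries for which agreement of all MC-classes can be tested efficiently, under strictly convex-separable distances and general or monotone missingness. The answer depends on the missingness patterns as well as on the joins. The classification does not cover self-joins, other families of patterns, or distances that are not strictly convex, such as total variation. We also do not know whether EM is needed in Theorem 2(b).

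## References

[1] L. Bertossi and F. Toumani. Databases with Missing Values that are Governed by Missingness Mechanisms. arXiv:2609.26692, 2026.

[2] L. Bertossi, F. Toumani and M. Buron. Database Querying under Missing Values Governed by Missingness Mechanisms. arXiv:2604.06520, 2026.

[3] N. Dalvi and D. Suciu. Efficient Query Evaluation on Probabilistic Databases. *VLDB Journal*, 16(4), 2007.

[4] Y. Du. Bipartite Exact Matching in P. arXiv:2604.01571, 2026.

[5] T. Ebenlendr, M. Krčál and J. Sgall. Graph Balancing: A Special Case of Scheduling Unrelated Parallel Machines. *Algorithmica*, 68(1), 2014.

[6] C. Freire, W. Gatterbauer, N. Immerman and A. Meliou. A Characterization of the Complexity of Resilience and Responsibility for Self-join-free Conjunctive Queries. arXiv:1507.00674, 2015.

[7] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] T. Imielinski, R. van der Meyden and K. Vadaparty. Complexity Tailored Design: A New Design Methodology for Databases with Incomplete Information. *JCSS*, 51(3), 1995.

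[9] P. Koutris and J. Wijsen. Consistent Query Answering for Self-Join-Free Conjunctive Queries under Primary Key Constraints. *ACM TODS*, 42(2), 2017.

[10] R. Little and D. Rubin. *Statistical Analysis with Missing Data*, 3rd ed. Wiley, 2019.

[11] K. Mohan and J. Pearl. Graphical Models for Processing Missing Data. *JASA*, 116(534), 2021.

[12] K. Mulmuley, U. Vazirani and V. Vazirani. Matching Is as Easy as Matrix Inversion. *Combinatorica*, 7(1), 1987.

[13] C. Papadimitriou and M. Yannakakis. The Complexity of Restricted Spanning Tree Problems. *JACM*, 29(2), 1982.

[14] A. Schrijver. *Combinatorial Optimization*. Springer, 2003.

[15] C. Tovey. A Simplified NP-Complete Satisfiability Problem. *Discrete Applied Mathematics*, 8(1), 1984.

[16] J. Wijsen. Certain Conjunctive Query Answering in First-Order Logic. *ACM TODS*, 37(2), 2012.

## A Appendix: MC-Worlds as Matchings

Let relation $R$ have $n$ blocks. The bipartite graph $G_R$ has these blocks on the left. On the right it has the *slots* $(t,j)$, for $t\in T_R$ and $1\le j\le n$. A block is adjacent to all slots of its tuples.

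Put $\Delta(t,j)=d_t(j)-d_t(j-1)$. The *weight* of a slot is the position of $\Delta(t,j)$ in the increasing list of distinct values of $\Delta$. Weights are therefore polynomially bounded integers, computable in polynomial time. An *assignment* is a matching that covers all blocks. It induces a world, and its weight is the total weight of the covered slots.

**Lemma 1.** *The minimum-weight assignments induce exactly the MC-worlds of $R$. In such an assignment, $t$ occurs in the induced world iff its first slot $(t,1)$ is covered.*

**Proof.** First use $\Delta$ itself as the weight. An assignment inducing multiplicities $k_t$ has weight at least $\sum_t(d_t(k_t)-d_t(0))$. By strict convexity, equality holds iff it covers the first $k_t$ slots of every $t$. Every world is induced by an assignment of this form. This proves both claims for $\Delta$.

The sets of slots covered by assignments are the bases of a transversal matroid. A base has minimum weight iff no single exchange lowers its weight [14]. This condition depends only on the order of the weights, so $\Delta$ may be replaced by its ranks. ∎

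It follows that $\mathrm{CERT}(Q)$ is always in coNP. A certificate of non-certainty is a minimum-weight assignment for each relation such that the induced world falsifies $Q$.

We shall often use the following fact, which holds because $V_S$ is a clique of $H$:

$$\text{if } u=(R,K)\text{ attacks } S,\text{ then } V_S\setminus K\subseteq A(u).\tag{1}$$

## B Appendix: Proof of Theorem 2(a)

### B.1 Two Tools

A *budget instance* consists of an $\mathsf{na}$-free DB, whose tuples are instances of the atoms of $Q$, and some selected units on distinct relations. For a selected unit $(R,K)$, the tuples of $R$ are divided into *groups* by their values on $K$. Each group has a set of *erasable* tuples and a *budget* $b\geq0$. An *erasure* deletes at most $b$ erasable tuples from each group.

**Lemma 2.** *From a budget instance one can build, in polynomial time, an input of $\mathrm{CERT}(Q)$ on which $Q$ is certain iff no erasure falsifies $Q$. Missingness in this input is independent of the data values.*

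**Proof.** We build the MG of a relation $R$ as follows. The attributes in $O_R$ are independent and uniform. Given their values, the rest of the tuple is uniform over the listed tuples with those values, or over all tuples if none is listed. This is realized by ordering the remaining attributes and giving each one all earlier attributes as parents. The missingness indicators depend only on earlier indicators, and make all allowed patterns equally likely. The tables have polynomial size because the arity is fixed.

Put each non-erasable tuple once into $D^\star$. This includes all tuples of the unselected relations. For a selected unit $(R,K)$, fix a pattern with mask $K$. For each group with $s$ erasable tuples and budget $b$, add $\max(s-b,0)$ copies of the group's common restriction to that pattern. Each copy has the whole group as its block.

All tuples of a group have the same probability, and hence the same function $d_t$. The multiplicities in a group sum to at most its size. If one of them is at least 2, then another is 0, and by strict convexity the distance decreases when we reassign an incomplete tuple from the first to the second. All choices with multiplicities in $\{0,1\}$ have the same distance. So the MC-worlds are exactly the results of the maximal erasures. The claim follows since $Q$ is monotone. ∎

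To define the DBs, we use a set $\Omega$ of *records* with coordinates named $\alpha,\beta,\dots$. Each coordinate has a *carrier*, a nonempty set of variables that is connected in $H$. A set of variables *sees* the coordinates whose carriers it meets. A record $\omega$ defines a valuation $h_\omega$, which gives each variable the tuple of those coordinates of $\omega$ that the variable sees. The DB consists of the images of all atoms under all $h_\omega$.

Thus a tuple of $R$ is identified by the coordinates that $V_R$ sees. Its group for the unit $(R,K)$ is identified by those that $K$ sees.

**Lemma 3.** *If some atom sees all coordinates, the matches of $Q$ in this DB are exactly the valuations $h_\omega$.*

**Proof.** Consider a match. Two adjacent variables in a carrier share an atom, whose image comes from one record. So they agree on that coordinate. By connectivity, the coordinate has a single value on its carrier. The atom that sees all coordinates shows that these values form a record. ∎

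An erasure therefore falsifies $Q$ iff it *kills* every record, that is, deletes one of its tuples. We show that deciding whether this is possible is NP-hard for each obstruction. We select the units of the obstruction. Unless stated otherwise, all their tuples are erasable.

### B.2 The Reductions

**(O1).** Let $u=(R,K)$ and $v=(S,L)$ be coupled, and let $x\in K\setminus V_S$. Give $\alpha$ the carrier $\{x\}$, and $\beta$ the carrier $A(u)$. Take a family of nonempty sets.

*Case 1: $A(u)\cap L=\emptyset$.* The records are the pairs $(\alpha,\beta)$ with $\alpha$ a set of the family and $\beta\in\alpha$. The $R$-tuples are the pairs $(\alpha,\beta)$, grouped by $\alpha$. Give each group the budget $|\alpha|-1$. The $S$-tuples are the elements $\beta$, in a single group. Give it the budget $k$. All records can be killed iff the family has a hitting set of size at most $k$, which is NP-complete to decide [7].

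*Case 2: $A(u)\cap L\neq\emptyset$.* Add a coordinate $\gamma\in\{0,1\}$ with carrier $A(v)$. By (1), $x\in A(v)$. The records are all $(\alpha,\beta,\gamma)$ with $\beta\in\alpha$.

The $R$-tuples are these triples, grouped by $(\alpha,\gamma)$. Give each group the budget $|\alpha|-1$. The $S$-tuples are the pairs $(\beta,\gamma)$, grouped by $\beta$. Give each group the budget 1. Erasing the $S$-tuple $(\beta,\gamma)$ amounts to giving $\beta$ the colour $\gamma$. All records can be killed iff some colouring puts both colours into every set. This is Set Splitting [7].

From now on we may assume that $Q$ has no obstruction (O1). So for coupled units, $K\cup L\subseteq V_R\cap V_S$.

**(O2).** Take a shortest path $z_0,\dots,z_\ell$ as in (O2). Its inner vertices lie outside $V_R\cup V_S$. Give $\alpha$ the carrier $\{z_0,\dots,z_{\ell-1}\}$, and $\beta$ the carrier $\{z_\ell\}$. An atom containing $z_{\ell-1}$ and $z_\ell$ sees both. Atom $R$ sees only $\alpha$, atom $S$ sees only $\beta$, and each of them has a single group.

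Let the records be the edges of a bipartite graph. Killing all records means finding a vertex cover with a separate size bound on each side. A bipartite graph contains $K_{k,k}$ iff its bipartite complement has a vertex cover that omits $k$ vertices on each side. So Balanced Complete Bipartite Subgraph [7] reduces to this problem.

**(O3).** SAT is NP-complete when every variable occurs at most three times [15]. After the usual simplifications and renaming, no clause contains a variable twice, and each variable occurs once negatively and at most twice positively. For an occurrence of variable $\alpha$ in clause $\beta$, let $c(\alpha,\beta)$ be 2 if it is negative and 1 if it is positive. The formula is satisfiable iff the following holds:

> $(\ast)$ Each clause can choose one of its occurrences so that, for every variable, the chosen occurrences have total $c$-value at most 2.

Indeed, the bound says exactly that no variable is chosen with both signs.

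Choose $x\in K\setminus L$ and $y\in L\setminus K$. By symmetry, we may also choose $z\in V_R\setminus V_S$. Give $\alpha,\beta,\gamma$ the carriers $\{x\},\{y\},\{z\}$. The records are $(\alpha,\beta,i)$, for each occurrence $(\alpha,\beta)$ and $1\le i\le c(\alpha,\beta)$.

The $R$-tuples are these triples, grouped by $\alpha$, with budget 2. The $S$-tuples are the occurrences, grouped by $\beta$, with budget $|\beta|-1$. Each clause keeps at least one $S$-tuple, and all $c(\alpha,\beta)$ corresponding $R$-tuples must then be erased. Hence all records can be killed iff $(\ast)$ holds.

**(O4).** Choose $x\in K\setminus L$, $y\in L\setminus K$ and $z\in V\setminus V_U$. Give $\alpha,\beta,\gamma$ the carriers $\{x\},\{y\},\{z\}$. The tuples of $R$ and $S$ are triples, grouped by $\alpha$ and by $\beta$ respectively. The tuples of $U$ are pairs $(\alpha,\beta)$, in a single group.

Take an instance of Independent Set with $N$ vertices, none isolated, and target size $k\le N$. For each vertex $\alpha$, the records are $(\alpha,e,1)$ for the edges $e\ni\alpha$, and $(\alpha,\star,i)$ for $1\le i\le\deg\alpha$. The erasable tuples are:

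- all $R$-tuples, with budget $\deg\alpha$;
- the $S$-tuples with $\beta\neq\star$, with budget 1;
- the $U$-tuples with $\beta=\star$, with budget $N-k$.

Suppose all records are killed. At least $k$ vertices $\alpha$ keep their $U$-tuple $(\alpha,\star)$. Each of them must spend its whole $R$-budget on the records $(\alpha,\star,i)$. So its $S$-tuples $(\alpha,e,1)$ are all erased. The $S$-budgets then force these vertices to be independent.

Conversely, treat the vertices of an independent set of size $k$ in this way. For every other vertex $\alpha$, erase the $U$-tuple $(\alpha,\star)$ and the $R$-tuples $(\alpha,e,1)$. This kills all records.

**(O5).** Choose $x\in K\setminus L$, $y\in L\setminus K$, $z\in(V\cap V_U)\setminus J$, and $w$ in exactly one of $V,V_U$. Give $\alpha,\beta,\gamma,\delta$ the carriers $\{x\},\{y\},\{z\},\{w\}$. Either $R$ or $U$ sees all four. The tuples of $R$, $S$ and $U$ are grouped by $\alpha$, by $\beta$ and by $(\alpha,\beta)$ respectively.

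Use the formula from (O3). For an occurrence $(\alpha,\beta)$ with $c=c(\alpha,\beta)$, create the following records, where $1\le i\le c$:

- If $w\in V$, create $(\alpha,\beta,0,1)$ and $(\alpha,\beta,1,i)$. The $U$-budget is 1.
- If $w\in V_U$, create $(\alpha,\beta,0,i)$ and $(\alpha,\beta,i,1)$. The $U$-budget is $c$.

The erasable tuples are all $U$-tuples, the $S$-tuples with $\gamma=0$, and the $R$-tuples with $\gamma\ne0$. The $R$-budgets are 2 and the $S$-budgets are $|\beta|-1$.

In both cases, the records of the occurrence with $\gamma=0$ share one $S$-tuple, and the others have $c$ distinct $R$-tuples. The $U$-budget suffices to kill either family of records. Killing the first family through $U$ exhausts that budget and kills nothing in the second. So the records of the occurrence can all be killed iff its $S$-tuple with $\gamma=0$ is erased or its $c$ $R$-tuples with $\gamma\neq 0$ are erased. This is again $(\ast)$.

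Together with Lemma 2 and the membership shown in Appendix A, this proves Theorem 2(a). ∎

## C Appendix: The Structure of Obstruction-Free Queries

Let $Q$ be obstruction-free, with at least one active atom. A relation that is both general and monotone is treated throughout as being of one fixed kind. For a set $B$ of variables, let $Q_B$ consist of the atoms that meet $B$, and let $\mathcal U_B$ be the set of their units. A *team* is a connected component of the coupling relation on units.

**Lemma 4.** *There are a set $Z$ of variables and a component $A$ of $H-Z$ such that $\mathcal U_A$ is a team, and every unit in it has a mask containing $Z$.*

**Proof.** For each team, take the union of the sets $A(u)$ over its units. Choose a team $\mathcal S$ whose union $A$ is minimal under inclusion. If $u,v$ are coupled, then $A(u)$ meets the clique $V_v$, which meets $A(v)$. So $A$ is connected.

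For $u=(R,K)\in\mathcal S$ we have $V_R\setminus A=K\setminus A$. If $v=(S,L)$ is coupled with $u$, the absence of (O1) gives $K\setminus A\subseteq V_S\setminus A=L\setminus A$, and symmetrically. Thus $Z:=K\setminus A$ is the same for all units of $\mathcal S$. Every neighbour of $A(u)$ outside $A(u)$ lies in $K$. Hence $A$ is a component of $H-Z$.

Clearly $\mathcal S\subseteq\mathcal U_A$. Suppose that $s\in\mathcal U_A\setminus\mathcal S$. Then some $u=(R,K)\in\mathcal S$ attacks $s$, and $s$ does not attack $u$. The connected set $A(s)$ therefore avoids $V_R\supseteq K$. It contains a variable of $V_s$, which lies in $A(u)$ by (1). So
$$A(s)\subseteq A(u)\setminus V_R .$$
If $s'$ is coupled with $s$, then $A(s)$ meets $V_{s'}$. So $u$ attacks $s'$, and $s'\notin\mathcal S$, and the same argument applies to $s'$. The union for the team of $s$ thus lies in $A(u)\setminus V_R\subsetneq A$. This contradicts minimality. ∎

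A *node* is a pair $(X,B)$, where $B$ is a component of $H-X$, such that:

- **(N1)** $X\subseteq V_R$ for every active atom $R$ of $Q_B$.
- **(N2)** $\mathcal U_B$ is nonempty and connected under coupling.
- **(N3)** The masks in $\mathcal U_B$ that do not contain $X$ are proper subsets of $X$, belong to monotone atoms, and form a chain.

The pair $(Z,A)$ of Lemma 4 is a node.

At a node, let $C$ be the intersection of the sets $V_R$ over the active atoms of $Q_B$. Such an atom, and each of its units, is *top* if $V_R=C$, and *deep* otherwise. A unit of $\mathcal U_B$, and its mask, is *open* if the mask does not contain $C$. Let $Y$ be the union of $X$ and the masks of the open deep units.

**Lemma 5.** *At every node the following hold.*

*(a) $X\subsetneq C$. Open masks are proper subsets of $C$, and open units are pairwise coupled.*

*(b) A general atom with an open unit is top, and all its masks contain $Y$.*

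*(c) $Y\subsetneq C$, and every mask in $\mathcal U_B$ is comparable with $Y$. The sets $X$ and $Y$ and the masks contained in $Y$ form a chain.*

*(d) If $B'$ is a component of $B\setminus C$ that meets an active atom, then $(C,B')$ is a node.*

**Proof.** (a) Since there is no (O2), for coupled units $u,v$:
$$\text{every connected set that meets } V_u \text{ and } V_v \text{ meets } V_u\cap V_v.\tag{2}$$
Choose coupled $u,v\in\mathcal U_B$, possibly equal, with $C_0=V_u\cap V_v$ minimal under inclusion. By (2), both $A(u)$ and $A(v)$ meet $C_0$. So $u$ and $v$ attack every atom that contains $C_0$.

Suppose some active atom of $Q_B$ does not contain $C_0$. By (N2), there are coupled $s,s'\in\mathcal U_B$ with $C_0\subseteq V_{s'}$, and a variable $a\in C_0\setminus V_s$. By (1), $a\in A(s)$, so $s$ attacks $u$ and $v$.

By minimality of $C_0$, some $b\in V_s\cap V_{s'}$ lies outside $C_0$, say $b\notin V_u$. Since $u$ attacks $s'$, (1) gives $b\in A(u)$. Thus $u$ and $s$ are coupled. But $a\in V_u\setminus V_s$ and $b\in V_s\setminus V_u$ are adjacent, as both lie in $V_{s'}$. This is (O2), a contradiction. Hence $C=C_0$.

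By (2), $B$ meets $C$, so $X\subsetneq C$. The units $u$ and $v$ are open, since $A(u)$ and $A(v)$ meet $C$. Every open unit attacks all of $\mathcal U_B$ through a variable of $C$, so open units are pairwise coupled. In particular, each is coupled with $u$ and $v$. As there is no (O1), its mask lies in $V_u\cap V_v=C$.

(b) Let $R$ be general with an open unit. Then $K_R\subsetneq C$. For $a\in C\setminus K_R$, the set $V_R\setminus\{a\}$ is an open mask of $R$. By (a) it lies in $C$, so $V_R=C$.

Let $J$ be the mask of an open deep unit. If some $a$ were in $J\setminus K_R$, the mask $C\setminus\{a\}$ of $R$ would be incomparable with $J\subsetneq C$. This would be (O3). So $J\subseteq K_R$. Also $X\subseteq K_R$ by (N3). Hence $Y\subseteq K_R$.

(c) Say that two open units $(R,K),(S,L)$ *cross* if $K$ and $L$ are incomparable. We claim that both are then top, and that $Y\subseteq K\cap L$. If $R=S$, this atom is general, and (b) applies.

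Let $R\neq S$. Since there is no (O3), $V_R=V_S=:V$. Consider an open unit $(U,J)$ with $V_U\neq V$. Again because there is no (O3), $J$ is comparable with both $K$ and $L$. Thus $J\subseteq K\cap L$ or $J\supseteq K\cup L$. The second case is (O5), because $J\subsetneq C\subseteq V\cap V_U$. So $J\subseteq K\cap L$, and the absence of (O4) gives $V\subseteq V_U$.

Applying this to the open units $u$ and $v$ gives $V\subseteq V_u\cap V_v=C$. So $R$ and $S$ are top, and every open deep mask lies in $K\cap L$. By (N3), two incomparable masks must both contain $X$. This proves the claim.

By the claim, an open deep unit crosses no unit. So the open deep masks form a chain with $X$, and each is comparable with every mask in $\mathcal U_B$. The set $Y$ is the largest member of this chain. Therefore $Y\subsetneq C$, and $Y$ is comparable with every mask. A mask of a crossing pair properly contains $Y$, so the masks inside $Y$ are pairwise comparable. They are comparable with $X$ by (N3).

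(d) The set $B'$ is a component of $H-C$, and (N1) is clear. The active atoms of $Q_{B'}$ are deep, so (N3) follows from (a)–(c).

For (N2), a non-open unit $s\in\mathcal U_{B'}$ has $A(s)\subseteq B'$. So it is coupled only with units of $\mathcal U_{B'}$. Follow a coupling path in $\mathcal U_B$ from $s$ to the open unit $u$. Up to and including its first open unit, the path stays in $\mathcal U_{B'}$. Since open units are pairwise coupled, $\mathcal U_{B'}$ is connected. ∎

## D Appendix: Proof of Theorem 2(b) and (c)

### D.1 Preparation

**Inactive atoms.** Suppose $R$ is incomplete but not active, so that $K_R=V_R$. The graph $G_R$ splits according to the values on $O_R$, and each part involves at most one tuple that is an instance of the atom. So a single MC-world of $R$ omits all instances that some MC-world omits. We replace $R$ by the complete relation of the instances that occur in every MC-world. By Lemma 1, these are found by deleting a first slot and testing whether the minimum weight can still be attained. From now on, every incomplete atom is active.

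**Locations.** We attach a valuation, called its *location*, to every block and slot. Fix a default domain value. A tuple, possibly with MVs, *fits* on a pattern $P$ if it is observed on $P$ and satisfies the constants and variable repetitions of the atom within $P$. It then defines a valuation of the mask of $P$.

- Let $R$ be general. A block or slot is located at the valuation of $K_R$ defined by its tuple, if that tuple fits on $O_R$. Otherwise it is located at the default valuation of $K_R$.
- Let $R$ be monotone. A block whose observed tuple fits on its own pattern is located at the resulting valuation. For any other block, and for every slot, take the largest allowed pattern on which the tuple fits, or the empty set if there is none. Extend the resulting valuation to $V_R$ by default values.

In both cases, *the location of a slot extends the location of every adjacent block*. To see this for a monotone block that does not fit on its own pattern, note that its completions fit on exactly the same allowed patterns as it does.

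A block or slot lies *under* a valuation if its location extends that valuation.

### D.2 Tables

Fix a node $(X,B)$. Let $X=Y_0\subsetneq\dots\subsetneq Y_r=Y$ list the sets $X$, $Y$ and the masks between them. By Lemma 5, every mask in $\mathcal U_B$ is comparable with every $Y_i$, and the masks of general atoms contain $Y$.

Let $\mathbf y$ be a valuation of some $Y_i$. A *partial solution under $\mathbf y$* is a matching in the union of the graphs $G_R$, over the active atoms of $Q_B$, that uses only slots under $\mathbf y$ and covers all blocks under $\mathbf y$.

It may also cover *outer* blocks, whose location is a proper restriction of $\mathbf y$. These belong to monotone atoms. For each relation and pattern, the outer blocks are copies of a single observed tuple, so they are interchangeable. The *profile* of a partial solution counts the covered outer blocks for each relation and pattern. A profile has a constant number of coordinates, so there are polynomially many profiles.

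Regard a tuple of an active relation as present iff its first slot is covered. A partial solution is *falsifying* if $Q_B$ then has no match that agrees with $\mathbf y$. For each profile $\kappa$, define:

- $E_{\mathbf y}(\kappa)$, the least weight of a partial solution with profile $\kappa$;
- $F_{\mathbf y}(\kappa)$, the least weight of a falsifying one.

The value is $\infty$ if there is no such solution. We compute these tables first for $Y$, and then along the chain down to $X$.

**From $Y_{i+1}$ to $Y_i$.** A partial solution under a valuation $\mathbf y$ of $Y_i$ splits into partial solutions under the extensions of $\mathbf y$ to $Y_{i+1}$. It is falsifying iff all the parts are. All parts draw on the same outer blocks, because a mask properly contained in $Y_{i+1}$ is contained in $Y_i$.

Conversely, choose one part for each extension. After permuting identical blocks, the parts unite to a partial solution under $\mathbf y$ iff the sum of their profiles satisfies:

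> **(G)** No coordinate exceeds the number of available blocks, and equality holds for the blocks located at $\mathbf y$.

So we take the $(\min,+)$-convolution of the tables of the extensions, keep the profiles that satisfy (G), and drop the coordinates of the blocks located at $\mathbf y$. This takes polynomial time.

**The tables for $Y$.** Fix a valuation $\mathbf y$ of $Y$. Let $\mathbf c$ range over its extensions to $C$.

The atoms of $Q_B$ with a variable outside $C$ split into the subqueries $Q_{B'}$, for the components $B'$ of $B\setminus C$. Each has tables under $\mathbf c$. If it has an active atom, these are computed recursively at the node $(C,B')$. Otherwise they are obtained by evaluating $Q_{B'}$. The recursion terminates because $X\subsetneq C$.

By convolution we combine them into two tables for the deep atoms:

- $E'_{\mathbf c}$ allows any partial solutions for the subqueries.
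- $F'_{\mathbf c}$ requires that at least one subquery be falsified.

There is one exception. We set $F'_{\mathbf c}=E'_{\mathbf c}$ if some complete atom of $Q_B$ with all its variables in $C$ is false under $\mathbf c$, or if some top atom $R$ has $R(\mathbf c)\notin T_R$.

Now fix the number of outer blocks to be covered for each pattern of each top atom. There are polynomially many choices. Build the following bipartite multigraph, whose edges carry a weight and a profile for the deep atoms.

- The left vertices are the blocks of top atoms under $\mathbf y$, the chosen outer blocks, and the valuations $\mathbf c$.
- The right vertices are the slots of top atoms under $\mathbf y$, and a private vertex $\mathbf c^\circ$ for each $\mathbf c$.
- Blocks are joined to slots as in $G_R$, with the weight of the slot and profile zero.
- For each $\kappa$ with $F'_{\mathbf c}(\kappa)<\infty$, an edge with that weight and profile $\kappa$ joins $\mathbf c$ to $\mathbf c^\circ$.
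- For each $\kappa$ with $E'_{\mathbf c}(\kappa)<\infty$ and each top atom $R$, an edge with that weight and profile $\kappa$ joins $\mathbf c$ to the first slot of $R(\mathbf c)$, if this slot exists.

Consider a matching that covers the left side. It specifies a partial solution for the top atoms and, for each $\mathbf c$, one for the deep atoms. If $\mathbf c$ is matched to $\mathbf c^\circ$, then $Q_B$ is false under $\mathbf c$ by the definition of $F'_{\mathbf c}$. If $\mathbf c$ is matched to the first slot of $R(\mathbf c)$, then no block covers that slot. So $R(\mathbf c)$ is absent, and $Q_B$ is again false under $\mathbf c$.

Conversely, in a falsifying partial solution, one of these two reasons applies to each $\mathbf c$. Distinct valuations $\mathbf c$ give distinct tuples $R(\mathbf c)$, because $V_R=C$. So we obtain a matching that covers the left side, with the same total profile for the deep parts and no larger weight.

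Open deep masks are contained in $Y$. Hence the deep parts unite exactly when their total profile satisfies (G). It follows that $F_{\mathbf y}$ is determined by the least weight of a left-covering matching for each total profile. The table $E_{\mathbf y}$ is obtained in the same way, with $E'_{\mathbf c}$ in place of $F'_{\mathbf c}$.

**Reduction to EM.** If there are fewer right than left vertices, no such matching exists. Otherwise, balance the sides with dummy left vertices, joined to all right vertices with weight and profile zero.

Encode the weight and profile of each edge as the digits of one integer, in a base large enough to prevent carries in any matching. There are constantly many digits, so these integers are polynomially bounded. Replace an edge with code $q$ by a path of $2q+3$ edges, and colour red $q$ of the edges in odd positions.

The new graph is bipartite. Its perfect matchings correspond to those of the multigraph, and the number of red edges equals the total code. Polynomially many calls to EM therefore give all the required minima.

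### D.3 Eliminating a Team

Compute the tables at the node $(Z,A)$ of Lemma 4. All masks there contain $Z$, so there are no outer blocks. For each valuation $\mathbf z$ of $Z$, the tables are just two numbers, $E_{\mathbf z}$ and $F_{\mathbf z}$.

A choice of minimum-weight assignments for the active relations of $Q_A$ is the same as a choice, for every $\mathbf z$, of a partial solution of weight $E_{\mathbf z}$. Put
$$N=\{\mathbf z : F_{\mathbf z}>E_{\mathbf z}\}.$$
By Lemma 1, every MC-world satisfies $Q_A$ under all $\mathbf z\in N$. Moreover, some MC-world satisfies $Q_A$ under no other $\mathbf z$.

The remaining atoms use other relations, and share only variables of $Z$ with $Q_A$. Hence $Q$ is certain iff the query $Q'$ is certain, where $Q'$ is obtained by replacing $Q_A$ with one complete atom $N(Z)$.

The set $Z$ lies within an atom of $Q$, so the graph of $Q'$ is a subgraph of $H$. Units that are coupled in $Q'$ are thus coupled in $Q$, and every obstruction of $Q'$ is one of $Q$. Since $Q'$ has fewer active atoms, we can repeat the step. When no active atom remains, we evaluate the query. This is a polynomial-time algorithm with an oracle for EM.

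For membership in coRP, answer the oracle calls with the algorithm of [12], repeated often enough to make the total error probability small. That algorithm never reports a matching that does not exist, so an error can only raise a table entry. Compute each $E_{\mathbf z}$ exactly, by minimum-weight matching. An error can then only enlarge $N$. As $Q'$ is monotone, the answer "not certain" is always correct. This proves Theorem 2(b). ∎

### D.4 Avoiding the Oracle

If all incomplete relations are general, then Lemma 5(b) shows that no node has an open deep unit. All edge profiles in the multigraph are then zero, and an ordinary minimum-weight matching suffices.

Suppose instead that all incomplete relations are monotone, and that coupled units have comparable masks. By Lemma 5(a), the open masks at each node form a chain, and they are comparable with $X$ by (N3). We may then run D.2 with $Y=C$. The multigraph has a single vertex $\mathbf c$. We try each of its edges in turn and solve a minimum-weight matching problem on the rest.

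Both hypotheses pass from $Q$ to $Q'$. This proves Theorem 2(c). ∎

## E Appendix: Proof of Theorem 1

Suppose that $R$ and $S$ attack each other and, say, $V_R\not\subseteq V_S$. The units $u=(R,K_R)$ and $v=(S,K_S)$ are coupled. If they do not form (O2), then $A(u)$ contains a variable $a\in V_R\cap V_S$. Since $R$ is general and $a\notin K_R$, the pair $(R,V_R\setminus\{a\})$ is a unit. It attacks $S$ through $a$, and $v$ attacks it. Its mask is not contained in $V_S$, so we have (O1). In either case, Theorem 2(a) gives coNP-completeness.

Conversely, every obstruction contains two coupled units with different variable sets. This is immediate for (O1)–(O3). In (O4) and (O5), neither $K$ nor $J$ contains $V\cap V_U$, so $(R,K)$ and $(U,J)$ are coupled. Shrinking a mask to the least mask of its atom preserves attacks. So an obstruction yields two atoms with different variable sets that attack each other. If there are no such atoms, $Q$ is obstruction-free, and Theorem 2(c) places $\mathrm{CERT}(Q)$ in P. ∎
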